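# ON SPHERICAL SIMPLICES, SIGNATURES AND THE DEGREE OF A COVERING

Claude

*Autonomous unpublished manuscript*

**1. Background.** How many times can a triangulated manifold be wrapped around a sphere of the same dimension, if each of its simplices must become a spherical simplex?

The question comes from linear complementarity. For $n\times n$ matrices $A$ and $B$, the system

$$Aw+Bz=c,\qquad w\ge0,\quad z\ge0,\quad \langle w,z\rangle=0 \tag{1}$$

is solvable for every $c$ exactly when its $2^n$ complementary cones fill $\mathbb R^n$. Following Kelly and Watson [10], Cottle and von Randow [6] regarded these cones as spherical simplices, and from their centroids they obtained a necessary condition for the sphere to be covered. The standard sufficient condition is that the degree, or signed number of sheets, be nonzero [5, Chapter 6]. The simplices of (1) fit together like the facets of a cross-polytope. Other piecewise linear systems lead to other complexes, and we ask how the complex limits the degree.

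We begin with the definitions. Let $K$ be a finite simplicial complex whose maximal faces, called *facets*, all have $n$ vertices. Faces with $n-1$ vertices are *ridges*. We write $f=f(K)$ for the number of facets. We call $K$ an *oriented pseudomanifold* if each ridge $\tau$ lies in exactly two facets $\tau\cup v$ and $\tau\cup v'$, and there is given an alternating function $o$ on ordered facets, with values $\pm1$, such that

$$o(\tau,v)=-o(\tau,v'). \tag{2}$$

Such a $K$ is a *homology manifold* if the link $\operatorname{lk}F$ of every nonempty face $F$ has the real homology of a sphere of dimension $n-|F|-1$. It is a *homology sphere* if this also holds for $F=\emptyset$. These classes contain all triangulated closed oriented manifolds and all triangulated spheres, respectively.

A *realization* of $K$ assigns to each vertex $v$ a vector $a_v\in\mathbb R^n$, so that the vectors of each facet are independent. For a facet $\sigma=\{v_1,\dots,v_n\}$, let $\operatorname{pos}\sigma$ be the cone spanned by its vectors, and put

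$$D_\sigma=o(v_1,\dots,v_n)\det(a_{v_1},\dots,a_{v_n}),\qquad \varepsilon_\sigma=\operatorname{sgn}D_\sigma .$$

We call $\sigma$ positive or negative according to $\varepsilon_\sigma$. A vector $c$ is *regular* if it lies on no hyperplane spanned by a ridge. For regular $c$, the integer

$$\deg=\sum_{\sigma:\ c\in\operatorname{pos}\sigma}\varepsilon_\sigma \tag{3}$$

does not depend on $c$. It is the degree of the radial map $K\to S^{n-1}$, and for star polytopes it is the classical *density* [7]. Averaging over $c$ shows that it is the sum of the signed volumes of the spherical simplices, the whole sphere having volume 1. Each simplex is smaller than a hemisphere, so for $n\ge2$

$$|\deg|<f/2 . \tag{4}$$

Define the $h$-vector of $K$ by $\sum_i h_it^i=\sum_{F\in K}t^{|F|}(1-t)^{n-|F|}$. Our main result is the following.

**Inequality.** *Every realization of a homology sphere satisfies*

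$$|\deg|\ \le\ 2^{-n}\sum_{i=0}^n\binom ni h_i . \tag{5}$$

The $h_i$ of a homology sphere are nonnegative and sum to $f$. Hence (5) replaces the constant $1/2$ in (4) by

$$\beta_n=2^{-n}\binom n{\lfloor n/2\rfloor}\le\sqrt{\frac2{\pi n}} .$$

We shall show that nearly the same bound holds for homology manifolds, whatever their topology, and that its order is correct. Let $\rho_n$ be the supremum of $|\deg|/f$ over homology manifolds. Then

$$\frac{1-o(1)}{\sqrt{\pi n}}\ \le\ \rho_n\ \le\ \frac{\sqrt2+o(1)}{\sqrt{\pi n}}, \tag{6}$$

and the lower bound comes from boundary complexes of convex polytopes. Over all oriented pseudomanifolds, by contrast, the supremum is exactly $1/2$ for every $n\ge2$.

We also find the exact maximum degree for triangulated spheres with a given number of vertices when $n=2,3$, and for simplicial $n$-polytopes with at most $n+4$ vertices in every dimension. We do not close the factor $\sqrt2$ in (6). All our bounds concern the signed count (3), which is the actual number of sheets when every facet is positive.

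Earlier work treats special cases. For (1), Morris [14] gave bounds on the degree and matrices of high degree, and the volume bound (4) is noted in [16]. Simplicial maps to the boundary of an $n$-simplex, studied in [1] and [17], become realizations after perturbation. They satisfy $|\deg|\le f/(n+1)$, so they fall well short of (6). We know of no earlier bound of smaller order than (4) for arbitrary simplicial spheres.

The tools are older than the inequality. Bounding a signed count by an isotropic subspace, found from the Euler–Jacobi formula, is the method of Petrovskii and Oleinik; see Arnold [2] and Khovanskii [11] for polynomial vector fields. Relations between the signature of a fan and its faces appear in Hattori and Masuda [9] and Leung and Reiner [12]. What we add is the application of this method to all links at once, together with the examples.

**2. The cases $n=2$ and $n=3$.** In these dimensions (5), rounded down, is best possible for every number of vertices. We show this first, since one of the constructions is needed again later.

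Let $n\ge2$. Give each vertex of an oriented pseudomanifold a color in $\{1,\dots,n\}$ and a real height. A facet is *rainbow* if it has all $n$ colors. For a rainbow facet, let $y(\sigma)$ be the sum of its heights, and let $o(\sigma)$ be the value of $o$ when its vertices are ordered by color.

**Lemma 1.** If $y(\sigma)\ne0$ for every rainbow facet, there is a realization in which $\varepsilon_\sigma=o(\sigma)\operatorname{sgn}y(\sigma)$ for these facets, and

$$\deg=\sum_{\sigma\text{ rainbow},\ y(\sigma)>0}o(\sigma).$$

*Proof.* Let $p_1,\dots,p_n\in\mathbb R^{n-1}$ be the vertices of a simplex with $\sum p_i=0$, numbered so that the vectors $(p_i,1)$ have positive determinant. Send a vertex of color $i$ and height $y$ to $(p_i,y)$. The determinant of a rainbow facet, in color order, is a positive multiple of $y(\sigma)$.

Put $e=(0,\dots,0,1)$. The only linear dependence among the $p_i$ has equal coefficients. Hence $e$ is interior to $\operatorname{pos}\sigma$ when $\sigma$ is rainbow and $y(\sigma)>0$. For every other facet, the convex hull of its vectors and $-e$ misses the origin. These conditions are open. A small generic perturbation therefore gives a realization for which $e$ is regular and lies in exactly the stated cones. □

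**Lemma 2.** Let $K$ and $K'$ be realized triangulations of $S^2$ with $m$ and $m'$ vertices. If $K$ has a positive facet and $K'$ has a negative facet, some realized triangulation of $S^2$ with $m+m'-3$ vertices has degree $\deg K+\deg K'$.

*Proof.* Order the positive facet so that $o=1$, and the negative facet so that $o=-1$. Both ordered triples of vectors then have positive determinant. The linear map taking the second triple to the first preserves all signs and the degree of $K'$. Apply it to $K'$, identify the two triangles, and delete them. This gives an oriented connected sum, and the two deleted terms of (3) cancel. □

**Theorem 1.** The largest degree of a realized polygon with $m\ge3$ vertices is $\lfloor(m-1)/2\rfloor$. The largest degree of a realized triangulation of $S^2$ with $m\ge4$ vertices is $\lfloor3m/4\rfloor-2$.

*Proof.* The $h$-vectors are $(1,m-2,1)$ and $(1,m-3,m-3,1)$. The upper bounds thus follow from (5), which is proved independently in Section 3. For the polygon, place successive vectors at angular steps of $2\pi\lfloor(m-1)/2\rfloor/m$.

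For $n=3$, let $T$ be the boundary of a tetrahedron around the origin, with all facets positive. It has degree 1. Let $O$ be the octahedron in which opposite vertices have the same color and heights $1$ and $-1$. Orient it by $o(\sigma)=(-1)^{j+1}$, where $j$ is the number of negative heights in $\sigma$. By Lemma 1 it has a realization of degree $-1+3=2$, in which the two facets with $j=0$ and $j=3$ are negative.

For $m=4,5,6,7$ we need degrees $1,1,2,3$. They are supplied by $T$, by $T$ with one facet subdivided at its center, by $O$, and by the connected sum of $T$ and $O$.

Given any example of positive degree, attach $O$ to one of its positive facets. Then attach $T$ to the remaining negative facet of $O$. By Lemma 2 this adds four vertices and raises the degree by three. Induction completes the proof. □

Poinsot's great icosahedron, with 12 vertices and density 7, is therefore extremal. For $n=4$, the regular star polytope $\{3,3,\frac52\}$ has density 191 [7]. Its $h$-vector is $(1,116,366,116,1)$, for which (5) allows at most 195.

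**3. Proof of the inequality in the general case.** Fix a realization of an oriented pseudomanifold $K$ and a regular vector $c$. For each facet $\sigma$, let $x^\sigma$ be the solution of

$$\sum_v x_va_v=c,\qquad x_v=0\quad(v\notin\sigma).$$

Its coordinates on $\sigma$ are nonzero, and they are all positive exactly when $c\in\operatorname{pos}\sigma$. For each face $F$, including the empty one, put

$$s_F=\sum_{\sigma\supseteq F}\varepsilon_\sigma\prod_{v\in\sigma\setminus F}\operatorname{sgn}x^\sigma_v. \tag{7}$$

We first express the degree through these numbers.

**Lemma 3.** $\displaystyle 2^n\deg=\sum_{F:\ n-|F|\text{ even}}s_F$.

*Proof.* By (3),

$$2^n\deg=\sum_\sigma\varepsilon_\sigma\prod_{v\in\sigma}\bigl(1+\operatorname{sgn}x_v^\sigma\bigr)=\sum_Fs_F .$$

Replacing $c$ by $-c$ leaves the degree unchanged and multiplies $s_F$ by $(-1)^{n-|F|}$. Average the two identities. □

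Each $s_F$ will turn out to be the signature of a quadratic form with a large isotropic subspace. The subspace comes from a known analogue of the Euler–Jacobi formula (compare [3], [9]), whose short proof we include.

**Lemma 4.** If $P$ is a polynomial of degree less than $n$ in the variables $x_v$, then

$$\sum_\sigma\frac{P(x^\sigma)}{D_\sigma\prod_{v\in\sigma}x^\sigma_v}=0. \tag{8}$$

*Proof.* We may take $P$ homogeneous. For each $\sigma$, the coordinates $x_v^\sigma$ with $v\in\sigma$ are independent linear forms in $c$. The left side of (8) is thus a rational function of $c$, homogeneous of negative degree. Its only possible poles are simple poles along hyperplanes spanned by ridges.

Fix such a hyperplane $H$. A facet has at most one ridge spanning $H$, so the terms that can be singular along $H$ fall into pairs $\sigma=\tau\cup v$, $\sigma'=\tau\cup v'$. Cramer's rule and (2) give

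$$D_\sigma x^\sigma_v=o(\tau,v)\det(a_\tau,c)=-D_{\sigma'}x^{\sigma'}_{v'} ,$$

where $a_\tau$ lists the vectors of $\tau$. The sum of the pair is therefore

$$\frac1{D_\sigma x_v^\sigma}\left[\frac{P(x^\sigma)}{\prod_{u\in\tau}x_u^\sigma}-\frac{P(x^{\sigma'})}{\prod_{u\in\tau}x_u^{\sigma'}}\right].$$

At a generic point of $H$ the bracket is defined, and it vanishes because $x^\sigma=x^{\sigma'}$ there. So there is no pole along $H$. The function is a polynomial of negative degree, that is, zero. □

We need one standard theorem. The *face ring* $\mathbb R[K]$ is the polynomial ring in the $x_v$ modulo the monomials whose supports are not faces. Let $\theta_1,\dots,\theta_n$ be the coordinates of $\sum_vx_va_v$. If $K$ is a homology sphere, then for every realization

$$\dim\bigl(\mathbb R[K]/(\theta_1,\dots,\theta_n)\bigr)_i=h_i,\qquad h_i=h_{n-i},\qquad \sum_ih_i=f, \tag{9}$$

and the quotient vanishes in degrees above $n$. The first assertion combines Reisner's theorem that $\mathbb R[K]$ is Cohen–Macaulay with the criterion that linear forms independent on every facet are a system of parameters. The second is the Dehn–Sommerville relation. See [18, Chapters II and III].

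**Lemma 5.** If $n-|F|=2l$ and $\operatorname{lk}F$ is a homology sphere, then $|s_F|\le h_l(\operatorname{lk}F)$.

*Proof.* For $l=0$ both sides equal 1. Otherwise, orient $\operatorname{lk}F$ by $o(F,\cdot)$ and project its vectors, together with $c$, along the span of the vectors of $F$. This gives a realization of the link and a regular vector. The coordinates $x_v^\sigma$ with $v\notin F$ are unchanged, and so are the signs $\varepsilon_\sigma$, up to a common factor. It therefore suffices to treat $F=\emptyset$ and $n=2l$.

On the space $\mathbb R^f$ of functions on the facets, consider the nondegenerate form

$$\Phi(\varphi,\psi)=\sum_\sigma\frac{\varphi(\sigma)\psi(\sigma)}{D_\sigma\prod_{v\in\sigma}x_v^\sigma}.$$

If it has $N_+$ positive and $N_-$ negative diagonal entries, then $N_++N_-=f$ and $N_+-N_-=s_\emptyset$.

By (9), we can choose homogeneous polynomials $P_1,\dots,P_f$, with $h_i$ of them of degree $i$, whose classes are a basis of $\mathbb R[K]/(\theta)$. By induction on the degree, they generate $\mathbb R[K]$ as a module over $\mathbb R[\theta]$.

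Evaluation at the points $x^\sigma$ defines a map $\mathbb R[K]\to\mathbb R^f$. It is onto, because $\prod_{v\in\sigma}x_v$ is nonzero at $x^\sigma$ and zero at the other points. It sends each $\theta_j$ to the constant $c_j$. Hence the images of $P_1,\dots,P_f$ span $\mathbb R^f$. There are $f$ of them, so they are independent.

The images of the $P_j$ of degree less than $l$ thus span a subspace of dimension $r=h_0+\dots+h_{l-1}$. By Lemma 4, $\Phi$ vanishes identically on it. Such a subspace meets every definite subspace only in $0$, so $r\le\min(N_+,N_-)$. Using (9) again,

$$|s_\emptyset|=f-2\min(N_+,N_-)\le f-2r=h_l .\qquad\square$$

It remains to add up these bounds. Put

$$T_l(K)=\sum_{|F|=n-2l}h_l(\operatorname{lk}F).$$

**Lemma 6.** $\displaystyle T_l(K)=\sum_i\binom il\binom{n-i}l h_i$.

*Proof.* Let

$$H_K(x,y)=\sum_ih_ix^iy^{n-i}=\sum_{G\in K}x^{|G|}(y-x)^{n-|G|}.$$

Summing over pairs of faces $F\subseteq G$ gives

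$$\sum_Fz^{|F|}H_{\operatorname{lk}F}(x,y)=\sum_G(x+z)^{|G|}(y-x)^{n-|G|}=H_K(x+z,y+z).$$

Compare the coefficients of $x^ly^lz^{n-2l}$. □

**Theorem 2.** Every realization of a homology sphere satisfies (5). In particular, $|\deg|\le\beta_nf$.

*Proof.* Lemmas 3 and 5 give $2^n|\deg|\le\sum_lT_l(K)$. Apply Lemma 6 and Vandermonde's identity $\sum_l\binom il\binom{n-i}l=\binom ni$. □

For a manifold the $h_i$ may be negative, but the links of the vertices can be used instead.

**Theorem 3.** Every realization of an oriented homology manifold satisfies $|\deg|\le\beta_nf$ if $n$ is even, and $|\deg|\le(1+8/n)\beta_nf$ if $n$ is odd.

*Proof.* Suppose $2l<n$. Counting each face once for each of its vertices gives

$$(n-2l)\,T_l(K)=\sum_vT_l(\operatorname{lk}v).$$

The vertex links are homology spheres, so their $h$-numbers are nonnegative and have total sum $nf$. The product $\binom il\binom{n-1-i}l$ is largest at $i=\lfloor(n-1)/2\rfloor$. Lemma 6, applied to the links, yields

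$$T_l(K)\le\frac{nf}{n-2l}\binom{\lfloor(n-1)/2\rfloor}l\binom{\lceil(n-1)/2\rceil}l. \tag{10}$$

If $n=2k$, the right side of (10) equals $\binom kl^2f$. The only term of Lemma 3 not covered by Lemma 5 is $s_\emptyset$, and $|s_\emptyset|\le f$ by (7). Hence

$$2^n|\deg|\le f\sum_{l=0}^k\binom kl^2=f\binom nk .$$

If $n=2k+1$, the empty face does not occur in Lemma 3. The right side of (10) is at most

$$f\binom kl\binom{k+1}l\frac{2k+2-2l}{2k+1-2l}\le f\binom kl\binom{k+1}l\Bigl(1+\frac2{k+2-l}\Bigr).$$

Summing over $0\le l\le k$ gives

$$2^n|\deg|\le f\left[\binom{2k+1}k+\frac2{k+2}\binom{2k+2}k\right]\le f\binom nk\Bigl(1+\frac4{k+2}\Bigr),$$

and $4/(k+2)\le8/n$. □

**4. Sharpness of the order, and failure for pseudomanifolds.** The next theorem supplies the lower bound in (6), since $\beta_j\sim\sqrt{2/(\pi j)}$.

**Theorem 4.** Let $n\ge2$ and $k=\lceil n/2\rceil$. There are realizations of boundary complexes of simplicial $n$-polytopes for which $|\deg|/f$ tends to $\beta_{k-1}/2$.

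*Proof.* Take a polygon with vertices $u_1,v_1,\dots,u_N,v_N$ in cyclic order. Give the $u_j$ one color and the $v_j$ the next. Let $u_j$ have height $j$ and $v_j$ height $-j$. Summing over its edges, we have

$$\sum_\sigma o(\sigma)t^{y(\sigma)}=N(1-t)+\bigl(t-t^{1-N}\bigr).$$

Let $K$ be the join of $r=\lfloor n/2\rfloor$ such polygons, with disjoint pairs of colors. If $n$ is odd, join also a pair of points of the last color, with heights $0,1$ and orientations $1,-1$. Then $K$ is the boundary complex of a free sum of polygons and possibly a segment, and $f=2^kN^r$.

The generating functions multiply under joins. For $K$ we obtain $N^r(1-t)^k$, plus a Laurent polynomial whose coefficients have absolute sum $O(N^{r-1})$.

Put $J=\lfloor(k-1)/2\rfloor$, and lower all heights of the first color by $J+\frac12$. Lemma 1 gives

$$\deg=N^r\sum_{j>J}(-1)^j\binom kj+O(N^{r-1})=\pm N^r\binom{k-1}J+O(N^{r-1}).$$

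Let $N\to\infty$. □

The hypothesis on links in Theorem 3 cannot be dropped.

**Theorem 5.** For every $n\ge2$ there are realized oriented pseudomanifolds for which $\deg/f$ tends to $1/2$.

*Proof.* Consider the vectors $y\in\mathbb Z^n$ with

$$1\le y_i\le N\quad(i<n),\qquad y_1+\dots+y_n\in\{0,1\}.$$

Let $K_0$ have one facet $\{(1,y_1),\dots,(n,y_n)\}$ for each of these $2N^{n-1}$ vectors. In this order, give it $o=1$ if the sum is 1 and $o=-1$ if the sum is 0.

A ridge lies in at most two facets, and (2) holds when there are two. Call a ridge *free* if it lies in only one. A free ridge is obtained by deleting a vertex $(i,y_i)$ with $i<n$ and $y_i\in\{1,N\}$, so there are $O(N^{n-2})$ of them.

Now take a face with $n-2$ vertices, missing the indices $i$ and $j$. The facets containing it correspond to the lattice points of a staircase $y_i+y_j\in\{t,t+1\}$ that satisfy the bounds. Both coordinates are monotone along the staircase, so these points form a finite interval of it. The link of the face is therefore a path, and the face lies in exactly two free ridges.

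Join a new vertex to all free ridges. In the resulting complex every ridge lies in exactly two facets. The orientation extends to the new facets because the boundary of a chain is a cycle.

Give $(i,t)$ color $i$ and height $t$, and give the new vertex color 1 and height 0. Then lower all heights of color $n$ by $\frac12$. Lemma 1 gives $\deg=N^{n-1}+O(N^{n-2})$, while $f=2N^{n-1}+O(N^{n-2})$. □

**5. Consequences for complementarity and simplotopes.** In Theorems 2 and 3, independence on each facet may be weakened to the condition that no facet has the origin in the convex hull of its vectors. The radial map is then still defined, and a small generic perturbation is a realization of the same degree. Thus (5) applies to every continuous map $\mathbb R^n\to\mathbb R^n$ that vanishes only at 0 and is linear on the cones of a complete simplicial fan.

For example, divide the columns of an $n$-rowed matrix $C$ into blocks of sizes $r_1+1,\dots,r_k+1$, where $\sum r_j=n$. Consider the generalized complementarity system (compare [4])

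$$Cx=c,\qquad x\ge0,\qquad\text{each block of }x\text{ has a zero entry},$$

and assume that $x=0$ is the only solution for $c=0$. The cones are indexed by the vertices of the simplotope $\Delta_{r_1}\times\dots\times\Delta_{r_k}$, and $K$ is the boundary complex of its dual. So (5) holds with

$$\sum_ih_it^i=\prod_j(1+t+\dots+t^{r_j}).$$

When the simplotope is a cube we recover (1), and the bound is $2^{-n}\binom{2n}n\le2^n/\sqrt{\pi n}$.

There is also a topological consequence. Let $X$ be an omnioriented quasitoric manifold of real dimension $2n$. Its characteristic vectors realize the sphere dual to its orbit polytope. Its Betti numbers are $b_{2i}=h_i$, the odd ones being zero [8], and its Todd genus is, up to sign, the degree of that realization [13], [15]. Therefore

$$|\operatorname{Td}(X)|\le2^{-n}\sum_i\binom nib_{2i}(X)\le\sqrt{\frac2{\pi n}}\ \chi(X).$$

**Appendix: Polytopes with few vertices.** For $1\le n\le m-2$, let $W(m,n)$ be the largest $|\deg|$ among realizations of boundary complexes of simplicial $n$-polytopes with at most $m$ vertices. Gale duality [19, Chapter 6] carries Theorem 1 into every dimension.

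**Theorem 6.** $W(m,n)=W(m,m-n-1)$. In particular, for every $n\ge1$,

$$W(n+2,n)=1,\qquad W(n+3,n)=\lfloor n/2\rfloor+1,\qquad W(n+4,n)=\lfloor3n/4\rfloor+1.$$

*Proof.* Take a realization of nonzero degree of such a complex $K$, with vertices among $1,\dots,m$. Assign vectors to the unused labels, and perturb so that all maximal minors of $A=(a_1,\dots,a_m)$ are nonzero. The cones cover $\mathbb R^n$, so $\ker A$ contains a strictly positive vector. After positive scaling of the columns, this vector is $(1,\dots,1)$.

Let the rows of $G$ be a basis of $\ker A$, beginning with this vector. Write its columns as $(1,g_v)$, with $g_v\in\mathbb R^{m-n-1}$. The identity for complementary minors gives a constant $\kappa\ne0$ such that

$$\det A_\sigma=\kappa\operatorname{sgn}(\sigma,\sigma^c)\det G_{\sigma^c}\qquad(|\sigma|=n). \tag{11}$$

Here sets are ordered increasingly, and $\operatorname{sgn}(\sigma,\sigma^c)$ is the sign of the concatenated permutation. The points $g_v$ are thus in general position. Their convex hull is a simplicial polytope, whose boundary complex we call $L$.

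The vector $-a_m$ lies in no cone spanned by a ridge, so (3) may be evaluated there. It does not lie in $\operatorname{pos}\sigma$ if $m\in\sigma$. If $m\notin\sigma$, put $\tau=\{1,\dots,m-1\}\setminus\sigma$. Then $-a_m\in\operatorname{pos}\sigma$ exactly when some vector of $\ker A$ is zero on $\tau$ and positive elsewhere. This says that $\tau$ is a facet of $L$.

In that case $g_m$ is on the inner side of $\tau$. Hence $\operatorname{sgn}\det G_{\tau\cup m}=o_L(\tau)$ for one fixed orientation of $L$. By (11),

$$|\deg|=\Bigl|\sum\operatorname{sgn}(\sigma,\tau)\,o_K(\sigma)\,o_L(\tau)\Bigr|, \tag{12}$$

where the sum runs over the partitions of $\{1,\dots,m-1\}$ into a facet $\sigma$ of $K$ and a facet $\tau$ of $L$. The right side is symmetric in $K$ and $L$.

Now take a polytope with boundary complex $K$, add interior points for the unused labels, and perturb to general position. Form the $(n+1)\times m$ matrix $G'$ of these points, with first row $(1,\dots,1)$. Let $A'$ be an $(m-n-1)\times m$ matrix whose kernel is the row space of $G'$. Its maximal minors are nonzero, so it realizes $L$.

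The computation above, with $K$ and $L$ exchanged, shows that this realization also has the absolute degree (12). Thus $W(m,n)\le W(m,m-n-1)$, and equality follows by symmetry.

Finally, $W(m,1)=1$. Theorem 1 gives $W(m,2)$ and $W(m,3)$, because every triangulation of $S^2$ is polytopal by Steinitz's theorem [19, Chapter 4]. □

## REFERENCES

1. Apolonskaya, K. and O. R. Musin: "Minimal simplicial spherical mappings with a given degree," arXiv:2511.10870, 2025.
2. Arnold, V. I.: "Index of a singular point of a vector field, the Petrovskii–Oleinik inequality, and mixed Hodge structures," *Functional Analysis and Its Applications* 12 (1978), pp. 1–12.
3. Brion, M.: "The structure of the polytope algebra," *Tôhoku Mathematical Journal* 49 (1997), pp. 1–32.
4. Cottle, R. W. and G. B. Dantzig: "A generalization of the linear complementarity problem," *Journal of Combinatorial Theory* 8 (1970), pp. 79–90.
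5. Cottle, R. W., J.-S. Pang and R. E. Stone: *The Linear Complementarity Problem*, Academic Press, 1992.
6. Cottle, R. W. and R. von Randow: "On Q-matrices, centroids and simplotopes," Technical Report 79-10, Department of Operations Research, Stanford University, 1979.
7. Coxeter, H. S. M.: *Regular Polytopes*, third edition, Dover, 1973.
8. Davis, M. W. and T. Januszkiewicz: "Convex polytopes, Coxeter orbifolds and torus actions," *Duke Mathematical Journal* 62 (1991), pp. 417–451.
9. Hattori, A. and M. Masuda: "Theory of multi-fans," *Osaka Journal of Mathematics* 40 (2003), pp. 1–68.
10. Kelly, L. M. and L. T. Watson: "Q-matrices and spherical geometry," *Linear Algebra and Its Applications* 25 (1979), pp. 175–189.
11. Khovanskii, A. G.: "Index of a polynomial vector field," *Functional Analysis and Its Applications* 13 (1979), pp. 38–45.
12. Leung, N. C. and V. Reiner: "The signature of a toric variety," *Duke Mathematical Journal* 111 (2002), pp. 253–286.
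13. Masuda, M.: "Unitary toric manifolds, multi-fans and equivariant index," *Tôhoku Mathematical Journal* 51 (1999), pp. 237–265.
14. Morris, W. D., Jr.: "On the maximum degree of an LCP map," *Mathematics of Operations Research* 15 (1990), pp. 423–429.
15. Panov, T. E.: "Hirzebruch genera of manifolds with torus action," *Izvestiya: Mathematics* 65 (2001), pp. 543–556.
16. Radons, M.: "Generalized Perron roots and solvability of the absolute value equation," arXiv:1912.08157, 2019.
17. Ryabichev, A.: "On vertex-minimal simplicial maps to the sphere," arXiv:2512.01137, 2025.
18. Stanley, R. P.: *Combinatorics and Commutative Algebra*, second edition, Birkhäuser, 1996.
19. Ziegler, G. M.: *Lectures on Polytopes*, Springer, 1995.

**Abstract.** If a simplicial homology $(n-1)$-sphere is mapped linearly on its simplices to $\mathbb R^n\setminus\{0\}$, its degree is at most $2^{-n}\sum_i\binom nih_i$ in absolute value. For a triangulated closed oriented $(n-1)$-manifold with $f$ facets, the absolute degree is at most $(1+o(1))\sqrt{2/(\pi n)}\,f$. This is sharp within a factor $\sqrt2+o(1)$ as $n\to\infty$, whereas for oriented pseudomanifolds the volume bound $f/2$ is asymptotically attained in every dimension. The maximum degree is exactly $\lfloor3m/4\rfloor-2$ for triangulated 2-spheres with $m$ vertices, and $\lfloor3n/4\rfloor+1$ for boundaries of simplicial $n$-polytopes with at most $n+4$ vertices.
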